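# When Is Unanimity Absorbing in Bayesian Social Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gale and Kariv (2003) conjectured that once all agents in a connected network choose the same action, they keep it forever. We disprove the conjecture under their assumptions of two actions, independent continuous signals and an increasing payoff, and we find the undirected networks on which it survives. It holds for all additive environments if and only if the network is a tree of cliques, and for all increasing payoffs if and only if the network is complete. On one four-person network, with suitable signal distributions, unanimity can last any prescribed number of periods and still be permanently reversed. On suitable large directed networks, with probability close to one, everyone agrees from the first date and then everyone switches at once.

*Journal of Economic Literature* Classification Numbers: D82, D83, D85

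## 1 Introduction

In the social network model of Gale and Kariv (2003), henceforth GK, each of finitely many agents receives a single private signal. At every date he takes the action with the highest expected payoff and then sees what his neighbors did. Payoffs are common, and no information enters the network after the first date.

GK show that, indifference aside, the agents in a connected network eventually take the same action. They conjecture a converse: if all agents take the same action at some date, they have reached an absorbing state. The conjecture is appealing, since an agent who sees all his neighbors confirm his choice seems to have no reason to change it. It would also be useful. An observer, or a numerical simulation, could stop at the first unanimous date and read off the long-run outcome.

We study the conjecture under the assumptions of GK's two-person analysis: two actions, independent signals, and a payoff that increases in every signal. It fails even in their leading example, where the payoff is a sum of identically distributed uniform signals. When signal distributions may differ across agents, we obtain the following results.

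*Network architecture:* Suppose the network is undirected and the payoff is additive. If the network is a tree of cliques, unanimity is absorbing. On every other such network there are signal distributions under which, with positive probability, a unanimous choice gives way to permanent unanimity on the opposite action.

*Increasing payoffs:* If every increasing payoff is allowed, the only undirected networks on which unanimity is always absorbing are the complete ones.

*Duration:* Waiting does not repair the conjecture. On a fixed network of four agents, unanimity can last any prescribed number of periods before it is reversed.

*Probability:* Reversal need not be rare. For every $L\ge3$ there are a directed network and an additive environment in which, with probability as close to one as we like, everyone chooses 1 at dates $1,\dots,L$ and everyone chooses 0 afterwards. This is impossible for $L=1,2$.

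The reason is that a neighbor's dissent can be good news. Suppose my neighbors may have seen an objection that I cannot see. If they have been holding out against it, their own signals must be strong. Were one of them finally to give way, I would learn about the objection, but I would also learn how strong their signals are, and the second effect can dominate. Their continued agreement is then bad news.

Section 2 sets out the model and Section 3 works through the example with uniform signals. Section 4 characterizes the undirected networks. Section 5 deals with the timing and probability of reversals. Section 6 discusses related work and open questions. Section 7 contains the proofs.

## 2 The model

**The agents**

There is a finite set $V$ of agents. Agent $i$ observes a bounded real signal $\omega_i$, and the signals are independent. Action 0 pays zero. Action 1 pays $U(\omega)$, where $U$ is continuous and strictly increasing in each signal. "Expected payoff" always refers to action 1.

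The signal distributions and $U$ form an *environment*. It is *additive* if $U(\omega)=c+\sum_i\omega_i$ for a constant $c$. It is *regular* if the signals have positive continuous densities on a common compact interval. All our counterexamples are regular, so none depends on indifference.

**The network**

Agent $i$ observes the agents in $N_i\subseteq V\setminus\{i\}$, his neighbors. Networks are always *connected*: there is a directed path from each agent to every other. A network is *undirected* if $j\in N_i$ implies $i\in N_j$.

A *clique* is a set of agents who all observe one another. An undirected network is a *quilt* if the agents on every cycle form a clique. Quilts are the trees of cliques, also called block graphs. They include trees and complete networks. We take the name from Li and Tan (2020).

**Equilibrium**

At date $t=1,2,\dots$, agent $i$ knows $\omega_i$ and his neighbors' earlier actions. He chooses 1 if his expected payoff is nonnegative, and 0 otherwise. This determines play almost surely. After histories of probability zero, strategies are arbitrary.

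The *record* of $i$ at date $t$ lists his own and his neighbors' earlier actions. Let $A_t$ be the set of profiles $\omega_{-i}$ under which the neighbors act as recorded when $i$ is made to act as recorded. By induction on the date, the event that the record occurs is the product of $A_t$ with a set of values of $\omega_i$. Hence $i$'s posterior on $\omega_{-i}$ is the prior conditioned on $A_t$.

In an additive environment, put
$$Y=c+\sum_{v\ne i}\omega_v,\qquad m_t=E[Y\mid A_t].$$
Then $i$ chooses 1 exactly when $\omega_i+m_t\ge0$.

**Definition 1** *Unanimity is* absorbing *if, almost surely, whenever all agents choose the same action at some date, they all choose it at every later date. Unanimity is* overturned *if, with positive probability, all agents choose 1 at some date and all choose 0 at every sufficiently late date.*

## 3 An example with uniform signals

As in GK's examples, let the signals be uniform on $[-1,1]$ and let $U=\sum_i\omega_i$. There are eighteen agents: a set $J$ of six, a set $B$ of seven, and $i,s,x,y,z$.

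| Agent | Observes |
|---|---|
| each member of $J$ | $s$ |
| each member of $B$ | $J$ |
| $i$ | $J$, $B$ and $y$ |
| $s$ | $y$ |
| $y$ | $J$ and $x$ |
| $x$ | $z$ |
| $z$ | everyone else |

This network is connected. Suppose $i$ sees $J$ and $y$ choose 1 at date 1, while $B$ chooses 0. Suppose he then sees all of them choose 1 at dates 2 and 3. Date-1 actions reveal signs, so $m_1=m_2=0$.

The actions of $B$ and $y$ at dates 2 and 3 tell him nothing. These agents expect the signals of $J\cup\{s\}$ to total at least 3, and what $y$ learns from $x$ concerns only $\omega_x$ and $\omega_z$. So they choose 1 whatever their signals. Together, $B$ and $y$ contribute $-3$ to $m_3$ and to $m_4$.

At date 2, a member of $J$ who saw $s$ choose 0 stays with 1 if and only if his signal is at least $1/2$. At date 3, agent $i$ therefore distinguishes three cases.

| $\omega_s$ | Signals in $J$ | Relative weight | Mean of $\omega_s+\sum_J\omega_j$ |
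|---|---|---|---|
| $[0,1]$ | all $\ge0$ | 128 | $7/2$ |
| $[-1/2,0)$ | all $\ge1/2$ | 1 | $17/4$ |
| $[-1,-1/2)$ | all $\ge1/2$ | 1 | $15/4$ |

Since $y$ chose 1 at date 1, the first two actions of $s$ in these cases are $(1,1)$, $(0,1)$ and $(0,0)$. On seeing them, a member of $J$ estimates $\omega_s+\omega_y$ at $3/4$, $1/4$ and $-3/4$, respectively.

Agreement within $J$ at date 3 thus affects only the last case, where it shows that all six signals are at least $3/4$. The weight of that case becomes $1/64$ and its mean becomes $9/2$. Hence
$$m_3=\frac12+\frac1{130}\;>\;m_4=\frac12+\frac{49}{8257}.$$

Now let $-m_3<\omega_i<-m_4$, let the signals in $B$ be negative, and let all other signals be positive. This event has positive probability. Agent $i$ sees the history above and chooses $0,0,1,0$.

Agent $z$ has expected payoff $\omega_z+1/2$ at date 2. He can predict every date-2 action, so he also chooses 1 at date 3. Agents $s$ and $x$ start with 1 and see only 1's, so they choose 1 through date 3 by Proposition 5 below. Thus all eighteen agents choose 1 at date 3, and $i$ abandons it at date 4.

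## 4 Absorbing states

### 4.1 Quilts

In a quilt, an agent's neighbors report on disjoint parts of the network, and these parts remain independent given what he has seen. With an additive payoff, each neighbor's choice of 1 is then good news.

**Theorem 1** *Consider an additive environment on a quilt. Almost surely, if an agent and all his neighbors choose the same action at date $t$, he chooses it again at $t+1$. In particular, unanimity is absorbing.*

This covers GK's complete networks and their Star, at all dates and for all signal distributions.

### 4.2 Other undirected networks

**Theorem 2** *On every undirected network that is not a quilt, there is a regular additive environment in which unanimity is overturned.*

A single cycle that is not a clique is therefore enough, whatever surrounds it. This does not follow from examples on small networks, because even an agent with no private information passes on what he sees. The proof first makes one agent disagree with all his neighbors for a prescribed time, while the rest of the network sees only 1's. It then arranges that, just as he comes round, their agreement is bad news.

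### 4.3 Increasing payoffs

Additivity cannot be dropped from Theorem 1, even on the three-person Star.

**Theorem 3** *On a complete network, unanimity is absorbing in every environment. On every other undirected network, there is a regular environment, not necessarily additive, in which it is overturned.*

## 5 Short-run dynamics

### 5.1 The duration of unanimity

One might hope that unanimity becomes conclusive once it has lasted long enough for news to cross the network. It does not. The *diamond* is the undirected network on $\{i,j,k,s\}$ with every link except the one between $i$ and $s$.

**Theorem 4** *For every $L\ge3$, there is a regular additive environment on the diamond in which, with positive probability, all agents choose 1 at dates $3,\dots,L$ and all choose 0 at every sufficiently late date.*

In the proof, $i$ cannot rule out that $j$ and $k$ are in a long dispute with $s$. Each date on which neither gives way lowers his estimate.

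### 5.2 Simultaneous reversal

One part of the conjecture holds on all networks.

**Proposition 5** *Consider any network and any environment, and let $t\in\{1,2\}$. Almost surely, if an agent and all his neighbors choose the same action at date $t$, he chooses it again at $t+1$.*

So unanimity at date 1 lasts through date 3. Beyond that date it gives no assurance.

**Theorem 6** *For every $L\ge3$ and $\varepsilon>0$, there are a directed network and a regular additive environment in which, with probability at least $1-\varepsilon$, every agent chooses 1 at all dates $t\le L$ and 0 at all dates $t>L$.*

On this event, no two agents ever take different actions at the same date.

## 6 Discussion

Rosenberg, Solan and Vieille (2009), Mueller-Frank (2013) and Mossel, Sly and Tamuz (2014) extend and sharpen GK's results on long-run agreement. GK note that unanimity is absorbing with two agents and in some three-person cases. We know of no earlier characterization of the networks with this property.

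With unrestricted information, erratic behavior is to be expected. Geanakoplos and Polemarchakis (1982) give a dialogue in which two agents repeat their differing opinions many times before agreeing. In later work (2023) they show that any finite sequence of interior opinions can occur. Independence and monotonicity rule out reversals of unanimity when everyone observes everyone, by Theorem 3. The reversals found here are therefore caused by the network.

In sequential models, Eyster and Rabin (2014) show that observing predecessors with a common source can make it rational to lean against one of them. A common source also drives our examples. Li and Tan (2020) show that quilts support correct learning by agents who report beliefs and treat their neighborhood as the whole network. The factorization in the proof of Theorem 1 is the one Kanoria and Tamuz (2011) use for trees, extended to cliques. Networks with specially designed signals are used by Hązła, Jadbabaie, Mossel and Rahimian (2021) to prove computational hardness.

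Several questions remain. We have not classified directed networks, and in particular we do not know whether unanimity is absorbing on GK's three-person Circle. We do not know whether Theorem 4 holds on every undirected network that is not a quilt. The constructions for Theorems 2–4 and 6 use different distributions for different agents, and the events in Theorems 2–4 may have very small probability. It would be interesting to know how likely a reversal can be when signals are identically distributed.

## 7 Proofs

### 7.1 Proof of Theorem 1

Fix $i$ and a record of positive probability at date $t$. For $j\in N_i$, let $Q$ be the unique maximal clique containing $i$ and $j$. In a quilt, deleting the links within $Q$ leaves one component $D_v$ for each $v\in Q$, and $v$ is the only member of $D_v$ with links leaving it. As $j$ ranges over $N_i$, each with its own $Q$, the sets $D_j$ partition $V\setminus\{i\}$.

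The record includes the past actions $h$ of $Q$. Let $R_v$ be the set of signal profiles on $D_v$ under which $v$ acts as in $h$ when the other members of $Q$ are made to act as in $h$. By induction on the date,
$$\{\text{the past actions of }Q\text{ are }h\}=\prod_{v\in Q}R_v,
\qquad A_t=\prod_{j\in N_i}R_j.$$

Split $R_j$ into $R_j^1$ and $R_j^0$ according to $j$'s action at date $t$, and put $S_j=\sum_{v\in D_j}\omega_v$. Suppose both parts have positive probability. Since $j$ knows $h$ and his own action,
$$E[U\mid h,R_j^1]\ge0>E[U\mid h,R_j^0].$$
By the first product formula, the signals outside $D_j$ contribute equally to both sides. Therefore
$$E[S_j\mid R_j^1]\ge E[S_j\mid R_j]\ge E[S_j\mid R_j^0].$$
If one part has probability zero, $j$'s action leaves the mean of $S_j$ unchanged.

By the second product formula, $m_t=c+\sum_{j\in N_i}E[S_j\mid R_j]$, and likewise at $t+1$. So $m_{t+1}\ge m_t$ if all neighbors choose 1, and $m_{t+1}\le m_t$ if all choose 0. ∎

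### 7.2 Four lemmas

The counterexamples are first built with finitely many signal values, called *types*. A *state* is a profile of types. A finite environment is *strict* if no agent ever has expected payoff zero.

A finite environment has finitely many possible information sets, and ties go to action 1. Adding a small positive constant to $U$ therefore makes it strict without changing play. We do this whenever needed, with a constant small enough to preserve the strict inequalities already arranged.

**Lemma 1 (perturbation)** *Fix a strict finite environment. Consider a sequence of environments whose signals are uniformly bounded and converge in distribution to the given ones. Suppose they share a payoff function that agrees with the given one at its states. Then there is $\eta>0$ such that, far enough along the sequence, every profile within $\eta$ of a state $\omega$ generates the original play of $\omega$ at all dates.*

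*Proof.* An agent's choice is determined by the sign of $\int_{A_t}U(\omega_i,\cdot)\,dP$. In the finite environment these integrals take finitely many values, each at least some $\gamma>0$ in absolute value. Choose $\eta$ so that the boxes of radius $\eta$ around the states are disjoint and $U$ varies by less than $\gamma/2$ on each.

Suppose the claim holds before date $t$. Within the union of the boxes, the new set $A_t$ consists exactly of the boxes around points of the old one. The integral therefore changes by at most $\gamma/2+o(1)$, uniformly in $t$, and keeps its sign. ∎

Lemma 1 has two uses. First, it turns a finite example into a regular one: take positive continuous densities concentrated near the types.

Second, it lets us *add rare types*. We give some agents new types, in fixed proportions, with a small total probability chosen after everything that precedes it. Play at the old states is unchanged. Posteriors at records that occur in old states change arbitrarily little. An agent of an old type either has a signal and record that he also has at an old state, and acts as he does there, or knows that a new type is present.

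**Lemma 2 (agreement)** *In a strict finite environment, at every state, all agents eventually choose the same constant action.*

*Proof.* This is GK's imitation argument. Information eventually stops changing, so each $i$ settles on an action $X_i(\omega)$. If $j\in N_i$, then $i$ could copy $j$, so $E[UX_i]\ge E[UX_j]$. By strictness, equality requires $X_i=X_j$ at every state. Every link lies on a directed cycle, so equality holds. ∎

In the next lemma, $A_t$ and $m_t=E[Y\mid A_t]$ refer to agent $i$'s records at a state $\omega^*$, and $Y^*=Y(\omega^*_{-i})$. We assume that $U=\omega_i+Y$ when $\omega_i=\omega_i^*$ and when $\omega_i\ge-Y^*-1$. This is automatic in an additive environment.

**Lemma 3 (dissent)** *Suppose that in a finite environment there are dates $T<L$ with the following properties.*

*(i) At $\omega^*$, agent $i$ chooses 0 through date $T$ and 1 at dates $T+1,\dots,L$. Everyone else chooses 1 through date $L$.*

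*(ii) $m_{T+1}<Y^*+1$.*

*(iii) For $T<t\le L$, the set $A_t\setminus A_{t+1}$ is nonempty, and the mean of $Y$ on it is at least $Y^*+1$.*

*(iv) $Y\ge Y^*+1$ on $A_{L+1}\setminus\{\omega^*_{-i}\}$.*

*Then there is a regular environment, with the same payoff up to a constant, in which with positive probability all agents choose 1 at dates $T+1,\dots,L$ and all choose 0 at every sufficiently late date.*

*Proof.* By (ii) and (iii), $m_{T+1}>\dots>m_{L+1}$. By (i), $m_t<m_L$ for $t\le T$. Choose $\theta$ with
$$\max\{m_1,\dots,m_T,m_{L+1}\}<\theta<m_L,$$
and give $i$ the rare type $-\theta$. This leaves $A_1,\dots,A_{L+1}$ unchanged, so the state $(-\theta,\omega^*_{-i})$ has the same play as $\omega^*$ through date $L$.

At any later date, the set $A$ that $i$ considers possible satisfies $\omega^*_{-i}\in A\subseteq A_{L+1}$. Since $\theta<Y^*+1$, (iv) gives
$$E[(Y-\theta)1_A]\le E[(Y-\theta)1_{A_{L+1}}]<0.$$
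So $i$ chooses 0 at every date after $L$. Now apply Lemma 2 and then Lemma 1. ∎

In each application, every point of $A_{T+1}$ other than $\omega^*_{-i}$ will contain one of the types added last. Making those types rare enough ensures (ii).

Now fix an undirected network and an agent $i$. Put $W=N_i$, and call the agents outside $W\cup\{i\}$ *outsiders*.

**Lemma 4 (standoff)** *For every $T\ge2$, there is a finite additive environment in which outsiders have signal 0, the members of $W$ have a common largest type $a$, agent $i$ has a type $-b$, and the following hold.*

*(S1) $U>0$ whenever some member of $W$ has type $a$.*

*(S2) Type $-b$ chooses 0 through date $T$ at every state.*

*(S3) If $i$ chooses 0 through date $T-1$ and $v\in W$ chooses 1 through date $T$, then $\omega_v=a$.*

*(S4) At some state, everyone always chooses 1.*

*(S5) An outsider's expected payoff is below 1 at date 1. It is above 1 at date 2 if he has seen a member of $W$ choose 1.*

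*Proof.* Let $w=|W|$ and $c=1/2-w$. Give each member of $W$ the signal $2w$ with probability $1/(2w)$, and 0 otherwise. Give everyone else the signal 0. Then $E[U]=1/2$. The payoff is negative at the zero state and at least $w+1/2$ elsewhere. A member of $W$ chooses 1 at date 1 exactly when his signal is $2w$. This gives (S5).

For (S4), take the state where all of $W$ have signal $2w$. Suppose its first 0 is chosen by $v$ at date $t$. Then $v$ considers the zero state possible. So $v\notin W$, and his neighbors choose 1 before $t$ at the zero state. Anyone who chooses 0 at any state considers the zero state possible, and so chooses 0 there at the same date. Hence $v$'s neighbors choose 1 before $t$ at every state. He has learned nothing and expects $1/2$, a contradiction.

Adding rare types to $W\cup\{i\}$ preserves (S4). It also preserves (S5), because every pattern of date-1 actions of $W$ already occurs.

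For the other properties we use induction in steps of two. Note that (S1) and (S3) imply:

(S3′) At no state does $i$ choose 0 through $T+1$ while some member of $W$ chooses 1 through $T$.

The environment above satisfies (S1), (S2) and (S3′) for $T=0$, with $a=2w$ and $b=0$. After $i$ is given the rare type $-1$, it satisfies (S1)–(S3) for $T=1$. It remains to pass from (S1), (S2) and (S3′) for $T$ to (S1)–(S3) for $T+2$.

First give $i$ a rare type $-b'$ so low that $U<0$ whenever it occurs. It always chooses 0, and so acts like $-b$ through date $T$. Hence type $a$ still chooses 1 through $T+1$ at every state. A member of $W$ who has chosen 1 through $T$, and has seen $i$ choose 0 through $T+1$, knows from (S3′) that $\omega_i=-b'$. He chooses 0 at $T+2$.

Next give each member of $W$ a rare type $a'$ so high that $U>0$ whenever it occurs. It always chooses 1. Replacing every $a'$ in a state by $a$ changes no action through $T+1$. Nor does it change the action at $T+2$ of any agent whose type was not replaced. So (S1)–(S3) hold for $T+2$, with $a'$ and $b'$. ∎

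In what follows, $\omega^*$ is the state in which $i$ has type $-b$, all of $W$ have type $a$, and outsiders have signal 0. There the members of $W$ always choose 1, by (S1). Outsiders see only 1's and choose 1, by (S4). Agent $i$ chooses 0 through $T$ and 1 afterwards, by (S1)–(S3). So condition (i) of Lemma 3 holds for every $L>T$, and it survives the addition of rare types.

We use a large parameter $K$, chosen after the standoff environment. The symbol $O(1)$ denotes a quantity bounded independently of $K$, provided that types added later are rare enough.

### 7.3 Proof of Theorem 2

Let $g\ge4$ be the length of a shortest cycle that is not a clique.

**Case 1: $g=4$.** There are nonadjacent agents $i$ and $s$ whose set $J$ of common neighbors has size $d\ge2$. Apply Lemma 4 to $i$ with $T=2$, and put $M=(2d-3/4)K$.

Give $s$ the rare types $-1$ and $-M$, in proportions $1-1/(4d)$ and $1/(4d)$. Their mean is $-M/(4d)+O(1)$, and $3K/8<M/(4d)<K/2$. Then give each member of $J$ the rare types $K$ and $3K$, in equal proportions.

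Consider the first two dates. Both new types of $s$ choose 0 at date 1, by (S5). At date 2, type $-M$ chooses 0. Type $-1$ chooses 1 if any member of $J$ chose 1, again by (S5), since what $s$ has seen does not yet depend on his own action.

A member $j$ of $J$ who has seen $s$ choose 0 has expected payoff $\omega_j-M/(4d)+O(1)$ at date 2. He then chooses 1 exactly when his type is new. Types $K$ and $3K$ choose 1 at both dates in every state.

Together with (S3), this identifies $A_3$. All members of $W\setminus J$ have type $a$, and one of the following holds:

- (α) $\omega_s=0$, and all types in $J$ belong to $\{a,K,3K\}$;
- (β) $\omega_s\in\{-1,-M\}$, and all types in $J$ belong to $\{K,3K\}$.

Profiles in (α) generate the play of $\omega^*$, because a higher type with the same record chooses 1 whenever $a$ does.

Take a profile in (β) with $\omega_s=-M$. At date 3, each member of $J$ knows $\omega_s$, since he chose 1 at date 1 and saw $s$ choose 0 twice. Nothing he has seen distinguishes $K$ from $3K$, so he estimates each other signal in $J$ at no more than $2K$. If his own type is $K$, his expected payoff is at most
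$$K+2(d-1)K-M+O(1)=-K/4+O(1)<0.$$

Thus $A_3\setminus A_4$ contains the set $Z$ of profiles in (β) with $\omega_s=-M$ and at least one type $K$. On this set,
$$E\Big[\sum_{j\in J}\omega_j\;\Big|\;Z\Big]=\Big(2d-\frac d{2^d-1}\Big)K\ge\Big(2d-\frac23\Big)K,$$
so $E[Y\mid Z]\ge K/12+O(1)$. At every point of $A_3$ outside $Z\cup\{\omega^*_{-i}\}$ we have $Y\ge K+O(1)$. For large $K$, Lemma 3 applies with $L=3$.

**Case 2: $g\ge5$.** Take a shortest cycle that is not a clique. It has no chord. A chord would split it into two shorter cycles, both cliques, and its ends would then be two common neighbors of a nonadjacent pair, giving $g=4$.

Put $T=g-3$ and label the cycle $i,j,u_0,\dots,u_T$. Write $s=u_0$, $k=u_T$ and $u_{T+1}=i$. The agents $u_0,\dots,u_{T-1}$ are outsiders. The definition of $g$ gives:

(F) If $x$ and $z$ are distinct nonadjacent neighbors of $y$, every walk from $x$ to $z$ that avoids $y$ has length at least $T+1$.

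We also use the fact that a difference between two plays spreads by at most one link per date.

*Step 1: an objection travels round the cycle.* Apply Lemma 4 to $i$ and $T$. Give $s$ a rare type $-M$ so low that $U<0$ whenever it occurs. Anyone who knows that this type is present chooses 0. In particular, $j$ chooses 0 at date 2 whenever it is present. Type $-b$ still chooses 0 through $T$ at every state, since he either acts as at an old state or knows that $\omega_s=-M$.

Let $\omega'$ be $\omega^*$ with $\omega_s=-M$. Agent $i$ acts alike at $\omega'$ and $\omega^*$ through date $T$. By (F), the path $j,u_0,\dots,u_T$ is a shortest path from $j$ to $k$ avoiding $i$. Hence, at $\omega'$, agent $u_r$ chooses 1 through date $r$, for $0\le r\le T$.

We claim that $u_r$ chooses 0 at date $r+1$. This is true for $r=0$. Assume it for some $r<T$, and suppose the record of $u_{r+1}$ at date $r+2$ also occurs at an old state. At that state $u_r$ chooses 0 at date $r+1$, while $u_{r+1}$ chooses 1 through $r+1$.

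By (S4), an outsider at an old state chooses 0 only after one of his neighbors has done so. Tracing these choices backwards gives a walk of length at most $r$ from $u_r$ to some $v\in W$. Everyone on it has chosen 0 by date $r+1$, so it avoids $u_{r+1}$. Continue from $v$ to $i=u_{T+1}$, and then back along the cycle to $u_{r+2}$. The resulting walk avoids $u_{r+1}$ and has length at most
$$r+1+(T-r-1)=T,$$
contradicting (F).

So $u_{r+1}$ knows that $\omega_s=-M$, and the claim follows. In particular, $k$ chooses 0 at date $T+1$ at $\omega'$.

*Step 2: the short route is blocked.* Give $j$ a rare type $H$ so high that $U>0$ and $Y>Y^*+1$ whenever it occurs. This type always chooses 1. Let $\omega''$ be $\omega'$ with $\omega_j=H$.

At $\omega''$, all of $W$ choose 1 through date $T$, and so $i$ chooses 0 through $T$. Otherwise, the first departure within $W$ from the play of $\omega^*$ would have reached some $v\ne j$ from $s$ along a path of length at most $T-1$ avoiding $i$ and $j$. Adding the link from $v$ to $i$ would contradict (F), with $y=j$.

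Now compare $\omega''$ with $\omega'$. The plays first differ at agent $j$ at date 2, and $i$ acts alike in both through $T$. By (F), the difference cannot reach $k$ by date $T+1$. So $k$ chooses 0 at $T+1$ at $\omega''$ as well, and
$$\omega''_{-i}\in A_{T+1}\setminus A_{T+2}.$$

Finally, a point of $A_{T+1}$ with $\omega_j\ne H$ must have $\omega_s=0$, because $j$ chose 1 at date 2. By (S3) it is $\omega^*_{-i}$. Hence $Y>Y^*+1$ at every other point of $A_{T+1}$, and Lemma 3 applies with $L=T+1$. ∎

### 7.4 Proof of Theorem 3

In a complete network, the signals are independent given the public history, and each agent uses a cutoff rule. A choice of 1 shifts the distribution of that agent's signal upward in the sense of first-order stochastic dominance. If everyone chooses 1, every expected payoff therefore weakly rises. If everyone chooses 0, every expected payoff weakly falls. So unanimity is absorbing.

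For the converse, Theorem 2 leaves only quilts that are not complete. Such a quilt has nonadjacent agents $i$ and $s$ with exactly one common neighbor $j$. Apply Lemma 4 with $T=2$. In that construction, $i$ has only the types 0 and $-b$, and type 0 chooses 1 at date 1.

Give $i$ a further rare type $-b'<-Y^*-3$. Like $-b$, it chooses 0 at dates 1 and 2 in every state. Let $\pi$ be the probability of $-b'$ conditional on $\{-b,-b'\}$. Replace the payoff by
$$U(\omega)=c+\sum_v\omega_v-\frac{2K}{\pi}\,\varphi(\omega_i)\psi(\omega_s).$$
Here $\varphi$ and $\psi$ are continuous and nonincreasing, with values in $[0,1]$, and
$$\varphi(-b')=1,\qquad\varphi=0\text{ on }[-Y^*-2,\infty),\qquad
\psi(-K)=1,\qquad\psi=0\text{ on }[-1,\infty).$$
The new payoff is strictly increasing and agrees with the old one at existing states. It has the form required for Lemma 3.

Give $s$ the rare types $-1$ and $-K$, in proportions $7/8$ and $1/8$. Then give $j$ the rare type $2K$. As before, if $j$ chooses 1 at date 1, the first two actions of the new types of $s$ are $(0,1)$ and $(0,0)$.

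At date 2, after seeing $i$ and $s$ choose 0, agent $j$ expects $\omega_j-3K/8+O(1)$. He chooses 1 exactly when his type is $2K$. So every point of $A_3$ other than $\omega^*_{-i}$ has $\omega_j=2K$, and hence $Y\ge K+O(1)$.

One such point has $\omega_s=-K$. There $j$ knows $\omega_s$ at date 3, and still assigns probability $\pi$ to $-b'$. He expects $2K-K-2K+O(1)<0$ and chooses 0. Thus $A_3\setminus A_4$ is nonempty, and Lemma 3 applies with $L=3$. ∎

### 7.5 Proof of Theorem 4

Apply Lemma 4 to $i$ with $T=2$, so that $W=\{j,k\}$. Put $x_\ell=4^{\ell-2}K$.

Give $s$ rare types of *levels* $1,\dots,L-1$. Level 1 has signal $-1$ and proportion $7/8$. Level $\ell\ge2$ has signal $-3x_\ell$. Let the proportions of these levels decrease so fast that
$$E[\omega_s\mid\text{level}\ge\ell]=-3x_\ell+O(1)\qquad(2\le\ell\le L-1).$$

Then give $j$ and $k$ rare types of levels $2,\dots,L$, and count their old types as level 1. For $2\le\ell<L$, level $\ell$ has signal $x_\ell$, and the probability of exceeding level $\ell$, given that it is reached, is $1/8$. Level $L$ has signal $\frac74x_L$. Backward induction gives
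$$E[\omega_j\mid\text{level}\ge\ell]=\tfrac74x_\ell\qquad(2\le\ell\le L).$$
At date 1, the new types of $s$ choose 0 and those of $j$ and $k$ choose 1.

*Claim.* Let $2\le t\le L$. Suppose $s$ has a new type, of level $u$, and $j$ and $k$ have chosen 1 at all earlier dates. Then at date $t$:

1. Agent $s$ chooses 0 if and only if $u\ge t$.
2. If $u\ge t-1$, each of $j$ and $k$ chooses 1 if and only if his level is at least $t$. If $u<t-1$, both choose 1.

For $t=2$, part 1 follows from (S5) and the size of $K$. Part 2 holds because $j$ expects $\omega_j-3K/8+O(1)$, and similarly for $k$.

Let $t\ge3$ and assume the claim for earlier dates. On these histories, $i$'s actions depend only on his own signal, and the rules in the claim do not depend on that signal. So it enters each calculation only as an $O(1)$ term.

Agent $s$ has learned exactly that $j$ and $k$ have levels at least $v=\min\{u+1,t-1\}$. He expects $\frac72x_v+\omega_s+O(1)$. This is negative exactly when $u>v$, that is, when $u\ge t$.

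If $u\ge t-1$, agent $j$ has learned that $s$ and $k$ have levels at least $t-1$. He expects
$$\omega_j+\tfrac74x_{t-1}-3x_{t-1}+O(1).$$
This is negative at level $t-1$ and positive at every higher level. If $u<t-1$, he knows $u$ and knows that he and $k$ have levels at least $u+1$, so he chooses 1. The same holds for $k$, which proves the claim.

Points of $A_3$ with $\omega_s=0$ generate the play of $\omega^*$, as in Section 7.3. So for $3\le t\le L$, the set $A_t\setminus A_{t+1}$ is the event that $s$, $j$ and $k$ all have levels at least $t-1$, but $j$ and $k$ do not both reach level $t$. This event is nonempty. On it, the mean of $\omega_j+\omega_k$ is
$$\frac{\frac72x_{t-1}-\frac1{64}\cdot\frac72x_t}{1-\frac1{64}}=\frac{10}3x_{t-1},$$
so the mean of $Y$ is $x_{t-1}/3+O(1)$.

At a point of $A_{L+1}\setminus\{\omega^*_{-i}\}$, either $\omega_s=0$ and one of $j,k$ has a new type, or both have levels above that of $s$. In either case $Y\ge K+O(1)$. Every point of $A_3$ other than $\omega^*_{-i}$ contains a new type of $j$ or $k$. For large $K$, Lemma 3 applies. ∎

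### 7.6 Proof of Proposition 5

Date-1 actions are nondecreasing in the signals. An agent's date-2 action is nondecreasing in his signal and, by stochastic dominance, in his neighbors' date-1 actions. So date-2 actions are also nondecreasing in the signals.

At dates 1 and 2, agent $i$'s posterior on $\omega_{-i}$ is a product measure. Under a product measure, bounded nondecreasing functions have nonnegative covariance (Harris, 1960). The event that all his neighbors choose 1 is increasing, so observing it weakly raises his expected payoff. In the same way, observing that all choose 0 weakly lowers it. ∎

### 7.7 Proof of Theorem 6

Fix $0<p<\min\{\varepsilon/4,1/6\}$ and an integer $n>7/p$. The parameter $q>0$ will be taken small.

*The network.* There is an agent $z$, and there are two identical groups. A group contains agents $r,k,x$ and, for each $e=1,\dots,n$, an agent $y_e$ and a chain $j_{e,3},\dots,j_{e,L}$. The links are as follows:

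- $x$ observes $r$ and $k$;
- $y_e$ observes $r$;
- $j_{e,3}$ observes $x$, $y_e$ and $z$;
- each later member of a chain observes his predecessor.

The $2n$ agents $j_{e,L}$ are *announcers*, and each is observed by everyone else. The network is connected.

*The signals.* All signals are zero, except as follows.

| Agent | Nonzero value | Probability |
|---|---|---|
| each $r$ | $-3$ | $p$ |
| each $k$ | $-1/(2q)$ | $q$ |
| each $y_e$ | $1/q$ | $q$ |
| $z$ | $-3/q$ | $q$ |

Put $c=6+6p-2n<0$, so that $E[U]=2$. Call a state *ordinary* if only the two agents $r$ may have nonzero signals.

*Dates 1 and 2.* At date 1, exactly the agents with negative signals choose 0. At date 2:

- $j_{e,3}$ copies $z$'s first action.
- $x$ chooses 0 exactly when $\omega_r$ or $\omega_k$ is negative. When only $\omega_r$ is, he expects $-1/2+3p<0$.
- $y_e$ chooses 0 exactly when $\omega_r<0$ and $\omega_{y_e}=0$.

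*Date 3.* Suppose $\omega_z=0$. Agent $j_{e,3}$ has seen one of three things at date 2.

- If $x$ chose 1, he expects $11/2+3p$ and chooses 1.
- If $y_e$ chose 0, he expects $1+3p$ and chooses 1.
- Otherwise he knows that $\{\omega_r=0,\ \omega_k<0\}$ or $\{\omega_r<0,\ \omega_{y_e}>0\}$ has occurred. As $q\to0$, the integral of $U$ over this event tends to $-(1-p)/2+p<0$. He chooses 0.

*Dates up to $L$.* Through date $L$, each later member of a chain chooses 1 at date 1 and then copies his predecessor with a lag of one date. To see this, argue by induction on the date. Under this rule the announcers choose 1 through $L-2$ and reveal only $\omega_z$ at $L-1$. By then each predecessor's actions have also revealed $\omega_z$. So all the copier's information was available to his predecessor at the previous date, and includes that predecessor's latest action. The law of iterated expectations makes him copy it.

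At date $L$, the announcers therefore display the date-3 actions of the agents $j_{e,3}$.

The agents $r,k,x,y_e,z$ learn nothing between their date-2 and date-$L$ decisions, except that they know $\omega_z$ at date $L$. Hence $j_{e,3}$ learns nothing between his date-3 and date-$L$ decisions. It follows that all chain members choose 1 through $L$ at every ordinary state. At the zero state everyone does, since learning $\omega_z=0$ only raises expected payoffs.

*Dates after $L$.* We show by induction on $t>L$ that everyone chooses 0 at every ordinary state. Fix such a state and an agent, and let $I$ be his information set at date $t$.

If he is one of $r,x,y_e,j_{e,3}$, he knows the signal $\omega_r$ of his own group. For $j_{e,3}$ this is because, at date 2, he saw either $x$ choose 1 or $y_e$ choose 0. Let $R$ be the event that this signal has its actual value. For any other agent, let $R$ be the whole space.

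Then $I\subseteq R$. By the description of play through $L$ and the induction hypothesis, the agent sees the same history at all ordinary states in $R$. Thus
$$P(I\mid R)\ge(1-q)^{2n+3}.$$

On $I$ we have $\omega_z=0$, and all announcers chose 1 at date $L$. So on $I$, a positive $\omega_{y_e}$ implies $\omega_r=0$ in the same group. In a group whose signal $\omega_r$ is not fixed by $R$, this gives
$$E[\omega_{y_e}1_I\mid R]=P(I\mid R,\ \omega_{y_e}>0)\le1-p.$$
There is at least one such group. In the other group the same quantity is at most 1. Dropping the negative signals, we obtain
$$E[U1_I\mid R]\le c(1-q)^{2n+3}+n+n(1-p).$$
The bound does not depend on $t$, and as $q\to0$ it tends to $6+6p-np<0$. For small $q$ the agent chooses 0, which completes the induction.

At the zero state, then, everyone chooses 1 through date $L$ and 0 afterwards. The probability of this state tends to $(1-p)^2>1-\varepsilon$. Fix a sufficiently small $q$ and apply Lemma 1 to obtain a regular environment. ∎
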